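\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathbb D}
\newcommand{\K}{\mathbb K}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\tc}{tc}
\DeclareMathOperator{\srem}{srem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Symmetric Subresultants of Arbitrary Displacement Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetric subresultants of \textsc{Brunie} and \textsc{Saux Picart} are made
of minors of a matrix of displacement rank two. We extend their structure theorem
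to any number $m$ of generators, over any integral domain. The displacement
operators are triangular with disjoint spectra, and the generators satisfy a
spanning condition which can always be met by increasing $m$. Every subresultant is
either zero or an explicit multiple of a remainder, and the divisions can be made
exact. For scalar \textsc{Toeplitz}-like matrices we also prove a converse: two
inequalities characterise the patterns of defects that occur along the diagonal.

For \textsc{Toeplitz}-like and block \textsc{Toeplitz} matrices of order $n$, this
gives all the symmetric subresultants in $\mathcal O(m^2n^2)$ fraction-free
operations, whichever minors vanish, and a rule for the signature in the Hermitian
case.
\end{abstract}

\section{Introduction}

Let $A$ and $B$ be polynomials of degree $d$. Their classical subresultants arise
when leading coefficients are eliminated from combinations $UA+VB$ (see \cite{LR}).
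The root-counting method of \textsc{Schur} and \textsc{Cohn} eliminates at both ends
instead, and this led \textsc{Brunie} and \textsc{Saux Picart} \cite{BSP} to the
symmetric subresultants $S_1,\dots,S_d$. Their structure theorem starts from an $S_j$
of full degree with $S_j(0)\ne0$, and describes the gap opened by a defective
$S_{j+1}$. The gap has one of three shapes, its members are given explicitly, and the
next subresultant comes from an exact symmetric division. A related elimination for
two polynomials was studied by \textsc{Glotov} \cite{G}.

The coefficients of the $S_j$ are minors of the matrix with generating function
\[
\frac{A(X)B^*(Y)-B(X)A^*(Y)}{1-XY},\qquad A^*(Y)=Y^dA(1/Y).
\]
The numerator is a sum of two products. With $m$ products one obtains the
\textsc{Toeplitz}-like matrices of \textsc{Kailath}, \textsc{Kung} and \textsc{Morf}
\cite{KKM}. Gaps can then overlap, and the three shapes no longer suffice.

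Several parts of the singular theory are known. For \textsc{Toeplitz} matrices, the
ranks of nested sections obey the laws of \textsc{Iohvidov} \cite{I}; see also
\cite{AD,PW}. \textsc{Pal} and \textsc{Kailath} \cite{PK} factor Hermitian
\textsc{Toeplitz} and quasi-\textsc{Toeplitz} matrices of any rank profile. For
general $m$, \textsc{Sayed} and \textsc{Kailath} \cite{SK} jump from one invertible
section to another; their cost bound, $\mathcal O(mn^2+n^3/t)$ for $t$ jumps, is cubic
for a single long gap. The kernel of a block \textsc{Toeplitz} matrix is spanned by
shift chains \cite{HR,HJ}, and \textsc{Khichane} and \textsc{Neiger} \cite{KN} have
recently computed the kernel of a \textsc{Toeplitz}-like matrix over a field in
deterministic quasi-linear time. Subresultants of several polynomials, with
elimination at one end, are studied in \cite{HY}.

The closest general theory is that of \textsc{Beckermann} and \textsc{Labahn}
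\cite{BL}, who give exact recurrences around the singular blocks of striped
\textsc{Krylov} matrices. These matrices form the edge $l=0$ of the table defined
below, and on that edge our closed forms and recurrences are essentially theirs. We
borrow the pivoting rule from \cite{VB,BL} and the normalisation of Section 4 from
\cite{BL}. Our defect vector is a version of the characteristic degrees of
\cite{HR,HJ}.

In this article we eliminate on two independent families of generators, one for the
rows and one for the columns. We assume that the displacement operators are triangular
with disjoint spectra and that the spanning condition (R) of Section 2.2 holds. In the
setting of \cite{BSP}, (R) is the standing assumption on degrees and valuations. We
obtain three results.
\begin{itemize}
\item Theorem \ref{main} describes what remains after eliminating any leading block,
even a singular or rectangular one. It gives every subresultant with its exact
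constant, for every $m$, with no hypothesis on the earlier subresultants. The theorem
of \cite{BSP} follows from the case $m=2$ (Corollary \ref{two}).
\item Theorem \ref{laws} determines, for scalar \textsc{Toeplitz}-like matrices and
every $m$, exactly which patterns of defects occur along the diagonal.
\item Theorem \ref{exact} shows that the normalised remainders are themselves
subresultants, so that the divisions are exact, inside the gaps as well.
\end{itemize}
To our knowledge these statements are new for general $m$.

Section 2 contains the definitions and Section 3 the structure theorem with its
converse. Section 4 deals with exact computation, and Section 5 with block
\textsc{Toeplitz} matrices and signatures.

\section{Definitions and Notations}

Throughout, $\D$ is an integral domain with fraction field $\K$. Rows and columns of
$n\times n$ matrices are numbered from $0$, and $T_j$ is the leading $j\times j$ block
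of $T$. The leading and the trailing non-zero coefficients of a polynomial are written
$\lc$ and $\tc$. For $s\in\Z^m$ we put $|s|=\sum s_i$ and $s_i^\pm=\max(\pm s_i,0)$.
The unit vectors of $\Z^m$ are $\e_1,\dots,\e_m$.

\subsection{Symmetric subresultants}

Let $\Gamma\in\D[[X]]^m$ and $\Lambda\in\D[[Y]]^m$, with $\Gamma(0)\ne0$ and
$\Lambda(0)\ne0$. Define a matrix $C=(c_{kl})$ by
\[
\sum_{k,l\ge0}c_{kl}X^kY^l=\frac{\sum_{i=1}^m\Gamma_i(X)\Lambda_i(Y)}{1-XY}.
\]
For $j\ge1$, the \emph{symmetric subresultant} $S_j\in\D[[X]]$ has as coefficient of
$X^\ell$ the minor of $C$ on the rows $0,\dots,j-2,\,j-1+\ell$ and the columns
$0,\dots,j-1$. Thus $S_j(0)=\det C_j$.

\begin{lemma}\label{agree}
Let $A=\sum a_iX^i$ and $B=\sum b_iX^i$ have formal degree $d$. For $\Gamma=(A,B)$ and
$\Lambda=(B^*,-A^*)$, the series $S_1,\dots,S_d$ are the symmetric subresultants of
\cite{BSP}.
\end{lemma}

\begin{proof}
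In \cite{BSP} the coefficient of $X^\ell$, for $\ell\le d-j$, is
$\det\left(\begin{smallmatrix}N_A&L_A\\N_B&L_B\end{smallmatrix}\right)$. Row $i$ of
$N_A$ holds the coefficients of order $0,\dots,j-2,\,j-1+\ell$ of $X^iA$, and $L_A$ is
lower triangular \textsc{Toeplitz} with first column $a_d,a_{d-1},\dots$; likewise for
$B$. Since $L_A$ and $L_B$ commute, the determinant equals $\det(L_BN_A-L_AN_B)$. Row
$f$ of this matrix comes from $\sum_{i\le f}X^i(b_{d-f+i}A-a_{d-f+i}B)$, which is
column $f$ of $C$. Finally the generating function of $C$ is a polynomial of degree
less than $d$ in $X$, so our coefficients with $\ell>d-j$ vanish.
\end{proof}

\subsection{The table of subresultants}

Let $P,Q\in\D^{n\times n}$ be lower triangular, with diagonals $(x_k)$ and $(y_l)$
such that $x_k\ne y_l$ for all $k,l$. For $G,H\in\K^{n\times m}$, with columns $G_i$
and $H_i$, the equation
\[
PT-TQ^t=GH^t
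\]
has a unique solution $T(G,H)$, found entry by entry. If the first $k$ rows of $G$
vanish, so do those of $T(G,H)$; the same holds for $H$ and the columns. We fix
$G^0,H^0\in\D^{n\times m}$ such that $T=T(G^0,H^0)$ has its entries in $\D$, and we
assume:
\begin{equation}\tag{R}
\text{the vectors $P^eG^0_i$ span $\K^n$, and so do the vectors $Q^eH^0_i$}
\qquad(e\ge0,\ 1\le i\le m).
\end{equation}
This can always be arranged without changing $T$, by appending pairs of generators of
the forms $(G_i,0)$ and $(0,H_i)$.

A \emph{state at $(k,l)$} is a triple $\sigma=(G,H,s)$ in which the first $k$ rows of
$G$ and the first $l$ rows of $H$ vanish. We call $s\in\Z^m$ its \emph{defect vector}.
Let $E$ have the columns $P^eG_i$ with $0\le e<s_i$, and let $F$ have the columns
$Q^eH_i$ with $0\le e<-s_i$, both in the lexicographic order of $(i,e)$. Put
\[
M(\sigma)=\begin{pmatrix}0&F^t\\E&T(G,H)\end{pmatrix},
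\]
where the zero rows $0,\dots,k-1$ of the lower part and the zero columns $0,\dots,l-1$
of the right part are deleted. The upper rows and the left columns form the
\emph{border}; the others keep their numbers. We also need the sign
\[
\varepsilon(s)=(-1)^{\varphi(s)},\qquad
\varphi(s)=\sum_{i<j}s_i^+s_j^-+\frac{r(r+1)}2,\qquad r=\sum_is_i^- .
\]
Note that $\varepsilon(0)=\varepsilon(\e_p)=1$.

\begin{definition}
For $\nu\in\Z^m$, consider the state $\sigma_0=(G^0,H^0,\nu)$ at $(0,0)$. Let
$M^\nu_{k,l}$ be the submatrix of $M(\sigma_0)$ formed by the border, the rows $<k$ and
the columns $<l$.
\begin{itemize}
\item If $|\nu|=k-l$, it is square, and we put
$\Delta^\nu_{k,l}=\varepsilon(\nu)\det M^\nu_{k,l}$.
\item If $|\nu|=k-l+1$, the \emph{subresultant} $S^\nu_{k,l}\in\D^n$ has as $i$-th
coordinate $\varepsilon(\nu)$ times the determinant obtained by appending row $i$ at
the bottom of $M^\nu_{k,l}$.
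\end{itemize}
\end{definition}

For $l=0$ and $\nu\ge0$ these are minors of the striped \textsc{Krylov} matrix
$(P^eG^0_i)$. For $\nu=0$ they are minors of $T$.

Section 2.1, which we call the \emph{series case}, fits in as follows. Identify vectors
with series truncated at an arbitrary order $n$. Take $G^0=\Gamma$ and $H^0=\Lambda$,
and let $P$ and $Q$ be the multiplications by $X/(1-X)$ and by $1/(Y-1)$. Then $x_k=0$
and $y_l=-1$, and (R) means that $\Gamma(0)\ne0$ and $\Lambda(0)\ne0$. Since
\[
\frac X{1-X}-\frac1{Y-1}=\frac{1-XY}{(1-X)(1-Y)},
\]
we have $T=(1-X)(1-Y)\,C$. These two factors act by unitriangular matrices. Hence $T_j$
and $C_j$ have the same rank and the same determinant, and
\begin{equation}\label{link}
S^0_{j-1,j}=(1-X)X^{j-1}S_j \pmod{X^n}.
\end{equation}

\subsection{Symmetric division, one coefficient at a time}

A \emph{move} on a state chooses two indices $i\ne p$ and a polynomial $u\in\K[z]$ with
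$\deg u\le s_p-s_i$ (so $u=0$ if $s_p<s_i$), and performs
\begin{equation}\label{move}
G_i\leftarrow G_i-u(P)G_p,\qquad H_p\leftarrow H_p+u(Q)H_i .
\end{equation}
For a state at $(k,l)$, let $(g_i)$ be row $k$ of $G$ and let $(h_i)$ be row $l$ of $H$.

A \emph{row step} leads to $(k+1,l)$. Among the indices with $g_p\ne0$, choose a
\emph{pivot} $p$ with $s_p$ maximal. For each $i\ne p$, cancel $g_i$ by a move
\eqref{move} with $u(x_k)=g_i/g_p$. Then perform the \emph{shift}
\[
G_p\leftarrow(P-x_k)G_p,\qquad H_p\leftarrow(Q-x_k)^{-1}H_p,\qquad s_p\leftarrow s_p-1 .
\]

A \emph{column step} leads to $(k,l+1)$. Among the indices with $h_p\ne0$, choose $p$
with $s_p$ minimal. For each $i\neq p$, cancel $h_i$ by a move
$H_i\leftarrow H_i-u(Q)H_p$, $G_p\leftarrow G_p+u(P)G_i$ with $u(y_l)=h_i/h_p$. Then
perform the shift
\[
H_p\leftarrow(Q-y_l)H_p,\qquad G_p\leftarrow(P-y_l)^{-1}G_p,\qquad s_p\leftarrow s_p+1 .
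\]

With $s$ taken just before the step, the \emph{level} of the step is $s_p$, and its
\emph{factor} is
\[
(-1)^{s_1+\dots+s_{p-1}}g_p\quad\text{(row step)},\qquad
(-1)^{s_p+\dots+s_m}h_p\quad\text{(column step)}.
\]
A \emph{run} is any sequence of steps and moves starting from $\sigma_0$.

\begin{lemma}
A run ending at $(k,l)$ can be continued by a row step if $k<n$, and by a column step
if $l<n$.
\end{lemma}

\begin{proof}
Let $V_k$ be the space of vectors whose first $k$ coordinates vanish. We claim that the
$G_i$ generate $V_k$ over $\K[P]$, which forces some $g_i$ to be non-zero. At the start
this is (R). Moves and column steps do not change the module generated, because
$(P-y_l)^{-1}$ is a unit of $\K[P]$. A row shift produces a submodule of $V_{k+1}$
which, together with the line spanned by the former $G_p$, gives $V_k$. So this
submodule is $V_{k+1}$. The argument for $H$ is the same.
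\end{proof}

In the series case the operations take a familiar form. Write a state at $(k,l)$ as
\begin{equation}\label{reduced}
G_i=(1-X)^{s_i}X^k\,\Gamma_i,\qquad H_i=(Y-1)^{-s_i}Y^l\,\Lambda_i ,
\end{equation}
and call the current $\Gamma_i$ and $\Lambda_i$ the \emph{remainders}.

\begin{lemma}\label{dict}
In terms of remainders, the moves are
\[
\Gamma_i\leftarrow\Gamma_i-u(X)\Gamma_p,\qquad
\Lambda_p\leftarrow\Lambda_p+Y^{s_p-s_i}u(1/Y)\Lambda_i,\qquad \deg u\le s_p-s_i .
\]
A row shift divides the $\Gamma_i$ with $i\ne p$ by $X$, and a column shift divides the
$\Lambda_i$ with $i\ne p$ by $Y$; the other remainders do not change. The factors are
$(-1)^{s_1+\dots+s_{p-1}}\Gamma_p(0)$ and $(-1)^{s_{p+1}+\dots+s_m}\Lambda_p(0)$.
\end{lemma}

\begin{proof}
Put $r=s_p-s_i$. The map $u\mapsto\hat u=(1+z)^ru(z/(1+z))$ is a bijection on the
polynomials of degree at most $r$, and
\[
\hat u(P)=(1-X)^{-r}u(X),\qquad \hat u(Q)=(Y-1)^{-r}Y^ru(1/Y).
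\]
This gives the moves. The rest follows from \eqref{reduced}, since $Q^{-1}=Y-1$,
$Q+1=Y/(Y-1)$, $(P+1)^{-1}=1-X$, $g_i=\Gamma_i(0)$ and $h_i=(-1)^{s_i}\Lambda_i(0)$.
\end{proof}

These operations do not depend on $n$, so we apply them to untruncated series.

\section{Structure-Theorem for arbitrary displacement rank}

\begin{theorem}\label{main}
Under the assumptions of Section 2.2, let a run lead from $\sigma_0=(G^0,H^0,\nu)$ to a
state $\sigma=(G,H,s)$ at $(k,l)$. Let $\pi$ be the product of its factors.
\begin{enumerate}
\item There are an integer $\rho\ge0$ and invertible matrices
$L=\left(\begin{smallmatrix}*&0\\ *&I_{n-k}\end{smallmatrix}\right)$ and
$U=\left(\begin{smallmatrix}*&*\\0&I_{n-l}\end{smallmatrix}\right)$ over $\K$ such that
\[
L\,M(\sigma_0)\,U=I_\rho\oplus M(\sigma),\qquad
\det L\,\det U=\varepsilon(\nu)\varepsilon(s)/\pi .
\]
\item The kernel of $M^\nu_{k,l}$ has dimension $\sum s_i^+$. The multiset
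$\{s_1,\dots,s_m\}$ is the same for all runs from $\sigma_0$ to $(k,l)$.
\item When $|\nu|=k-l$, respectively $|\nu|=k-l+1$, we have
\[
\Delta^\nu_{k,l}=\begin{cases}\pi&\text{if }s=0,\\0&\text{otherwise,}\end{cases}
\qquad
S^\nu_{k,l}=\begin{cases}\pi\,G_p&\text{if $s=\e_p$ for some $p$},\\
0&\text{otherwise.}\end{cases}
\]
In the series case, with $\nu=0$ and $(k,l)=(j-1,j)$, this reads $S_j=\pi\Gamma_p$ if
$s=\e_p$, and $S_j=0$ if $s$ is not one of the $\e_p$.
\end{enumerate}
\end{theorem}

When $s=0$, part (1) says that $(G,H)$ generates the \textsc{Schur} complement of
$M^\nu_{k,l}$. Otherwise there is no \textsc{Schur} complement, and the chains in $E$
and $F$ record what could not be eliminated.

\begin{proof}
\textbf{Preliminary work.} We first examine a move. It is enough to treat $u=cz^r$ with
$r\le s_p-s_i$. The product $GH^t$ changes by
$-c\,\bigl(P^rG_pH_i^t-G_pH_i^t(Q^t)^r\bigr)$. By telescoping, $T(G,H)$ changes by
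\[
-c\sum_{e+f=r-1}(P^eG_p)(Q^fH_i)^t .
\]
In each term $e+f<s_p-s_i$, so $e<s_p$ or $f<-s_i$. Hence each term is obtained by
adding multiples of a border column to the non-border columns, or multiples of a border
row to the non-border rows.

A border column $P^eG_i$, with $e<s_i$, changes by a multiple of $P^{e+r}G_p$. This is
a border column, since $e+r<s_p$. A border row $Q^fH_p$, with $f<-s_p$, changes by a
multiple of $Q^{f+r}H_i$. This is a border row, since $f+r<-s_i$. So a move acts on
$M(\sigma)$ by matrices of determinant $1$ which have the shapes required in (1).

\medskip
\textbf{Proof of (1).} By induction, it remains to examine a shift from $\sigma$ to
$\sigma'=(G',H',s')$. Take a row shift; at this point $g_i=0$ for $i\ne p$. With
$N=G_p(H'_p)^t$ we have $G'(H')^t-GH^t=PN-NQ^t$. Therefore
\[
T(G,H)=T(G',H')-G_p(H'_p)^t ,
\]
and row $k$ of $T(G',H')$ is zero.

\emph{Case $s_p>0$.} Here $G_p$ is a border column. We use it to turn $T(G,H)$ into
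$T(G',H')$. A unitriangular operation replaces the columns
$G_p,PG_p,\dots,P^{s_p-1}G_p$ by $G_p,G'_p,\dots,P^{s_p-2}G'_p$. The only non-zero
entry of row $k$ is now $g_p$, in the column $G_p$. We clear this column with row $k$,
divide row $k$ by $g_p$, and bring this row and this column to the front. The result is
$I_1\oplus M(\sigma')$.

\emph{Case $s_p\le0$.} Here row $k$ is $\bigl(0,-g_p(H'_p)^t\bigr)$. We divide it by
$-g_p$ and use it to turn the later rows of $T(G,H)$ into those of $T(G',H')$. We then
place it at the head of the $p$-th group of border rows. This group becomes
$H'_p,H_p,\dots,Q^{-s_p-1}H_p$, which is unitriangularly equivalent to
$H'_p,QH'_p,\dots,Q^{-s_p}H'_p$. The result is $M(\sigma')$.

For a column shift we have $T(G,H)=T(G',H')+G'_pH_p^t$. The same argument applies with
rows and columns exchanged, and the division is by $h_p$ in both cases.

In each of the four cases the operations have determinant $(-1)^a/g_p$ or $(-1)^a/h_p$.
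Counting transpositions, and writing $r=\sum s_i^-$, we find:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
\text{shift}&a&\varphi(s')-\varphi(s)\bmod2\\\hline
\text{row},\ s_p>0&r+\sum_{i<p}s_i^+&\sum_{i>p}s_i^-\\
\text{row},\ s_p\le0&1+\sum_{i\ge p}s_i^-&r+1+\sum_{i<p}s_i^+\\
\text{column},\ s_p<0&\sum_is_i^++\sum_{i<p}s_i^-&r+\sum_{i<p}s_i^+\\
\text{column},\ s_p\ge0&\sum_{i\ge p}s_i^+&\sum_{i>p}s_i^-
\end{array}
\]
Modulo $2$, the two entries add up to $\sum_{i<p}s_i$ in the first two lines, and to
$\sum_{i\ge p}s_i$ in the last two. So the determinant is
$\varepsilon(s)\varepsilon(s')$ divided by the factor of the step.

\medskip
\textbf{Proof of (2).} By the shapes of $L$ and $U$, the matrix $M^\nu_{k,l}$ is
equivalent to the direct sum of $I_\rho$ and a zero block with $\sum s_i^+$ columns.
This gives the kernel. Next, the rules for moves and pivots involve only the
differences $s_i-s_j$. The same operations thus form a run from $\nu+(c,\dots,c)$, for
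any $c\in\Z$. Hence the numbers $\sum_i(s_i+c)^+$ do not depend on the run, and they
determine the multiset.

\medskip
\textbf{Proof of (3).} Take a square submatrix of $M(\sigma_0)$ made of $M^\nu_{k,l}$
and some further rows and columns. By (1), $\varepsilon(\nu)$ times its determinant
equals $\pi\varepsilon(s)$ times the minor of $M(\sigma)$ on the border and the same
further rows and columns.

Now $|s|=|\nu|-k+l$. For $\Delta^\nu_{k,l}$, the minor is that of the zero corner of
$M(\sigma)$, which is empty exactly when $s=0$. For $S^\nu_{k,l}$, the minor has
$\sum s_i^-$ zero rows. As $|s|=1$, it vanishes unless $s=\e_p$, and it is then a
coordinate of $G_p$. The last assertion follows from \eqref{link} and \eqref{reduced}.
\end{proof}

\subsection{The possible shapes of the gaps}

In the series case with $\nu=0$, follow the staircase $(j,j)\to(j,j+1)\to(j+1,j+1)$.
Let $\mu_j$ and $\lambda_j$ be the levels of these two steps. By Theorem \ref{main}(2)
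they depend only on $\Gamma$ and $\Lambda$. Call a sequence of integers
$\mu_0,\lambda_0,\dots,\mu_{N-1},\lambda_{N-1}$ an \emph{$m$-walk} if, starting from a
multiset of $m$ zeros, one can replace an element $\mu_0$ by $\mu_0+1$, then an element
$\lambda_0$ by $\lambda_0-1$, and so on. The levels always form an $m$-walk.

\begin{theorem}\label{laws}
Let $\D$ be any integral domain and $N\ge1$. An $m$-walk is the sequence of the first
$2N$ levels of some $\Gamma\in\D[[X]]^m$ and $\Lambda\in\D[[Y]]^m$, with $\Gamma(0)\ne0$
and $\Lambda(0)\ne0$, if and only if
\[
\lambda_{j+1}\ge\lambda_j-1\quad\text{and}\quad\mu_{j+1}\le\mu_j+1
\qquad(0\le j<N-1).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{dict}, a row step with pivot $p$ may be performed as
\begin{equation}\label{plain}
\Gamma_i\leftarrow\frac{\Gamma_i-c_i\Gamma_p}X\quad(i\ne p),\qquad
\Lambda_p\leftarrow\Lambda_p+\sum_{i\ne p}c_iY^{s_p-s_i}\Lambda_i,\qquad
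c_i=\frac{\Gamma_i(0)}{\Gamma_p(0)} .
\end{equation}
Column steps are obtained by exchanging $(\Gamma,X,s)$ with $(\Lambda,Y,-s)$. In
particular, a column step with pivot $q$ changes no $\Gamma_i$ other than $\Gamma_q$.
It changes $\Gamma_q(0)$ by a combination of the $\Gamma_i(0)$ with $i\ne q$ and
$s_i=s_q$.

\emph{Necessity.} After a row step of level $\lambda$ with pivot $p$, we have
$s_p=\lambda-1$ and $\Gamma_p(0)\ne0$. If the following column step makes $\Gamma_p(0)$
vanish, then its pivot is $p$, and some $i\ne p$ has $s_i=\lambda-1$ and
$\Gamma_i(0)\ne0$. In either case the next row step has level at least $\lambda-1$. The
other inequality is symmetric.

\emph{Sufficiency.} We build the run backwards. At $(N,N)$, take all $\Gamma_i$ and
$\Lambda_i$ equal to $1$, and let $s$ be any ordering of the final multiset. To undo a
row step of level $\lambda$, choose $p$ such that
\begin{equation}\label{need}
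s_p=\lambda-1,\qquad\Gamma_p(0)\ne0 .
\end{equation}
Set $s_p=\lambda$. For $i\ne p$, put $c_i=1$ if $s_i\le\lambda$ and $c_i=0$ otherwise,
and perform
\[
\Gamma_i\leftarrow X\Gamma_i+c_i\Gamma_p,\qquad
\Lambda_p\leftarrow\Lambda_p-\sum_{i\ne p}c_iY^{\lambda-s_i}\Lambda_i .
\]
Now $\Gamma_i(0)\ne0$ exactly when $s_i\le\lambda$. So \eqref{plain} is a legitimate
row step of level $\lambda$, and it restores the later state. Column steps are undone
symmetrically. All coefficients stay in $\D$, and the vectors $\Gamma(0)$ and
$\Lambda(0)$ stay non-zero.

It remains to satisfy \eqref{need}. Suppose that our row step is followed by a column
step with pivot $q$ and a row step of level $\lambda'$, both already undone. Between
these two steps, $\Gamma_i(0)\ne0$ whenever $s_i\le\lambda'$. By the definition of a
walk, some index now has defect $\lambda-1$, and $\lambda-1\le\lambda'$. If there is
such an index other than $q$, it satisfies \eqref{need}.

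Otherwise $q$ is the only index of defect $\lambda-1$, so undoing the column step did
not change $\Gamma_q(0)$. Between the two later steps, the value $\lambda-1$ was absent
from $s$, whence $\lambda'\ge\lambda$. As $s_q$ was then equal to $\lambda$, we get
$\Gamma_q(0)\ne0$. For the last two steps of the staircase the choice is possible in
the same way, because all the constant terms at $(N,N)$ are non-zero.
\end{proof}

\noindent\textbf{Example.} Put $n_j=\dim\ker C_j$. By Theorem \ref{main}(2), we have
$n_{j+1}<n_j$ exactly when $\mu_j<0<\lambda_j$, and $n_{j+1}>n_j$ exactly when
$\lambda_j\le0\le\mu_j$. Suppose that $n_{j-1}>n_j<n_{j+1}$ with $n_j>0$. The
inequalities force $\mu_j=\lambda_j=0$. The defect vector at $(j,j)$ then has two zero
entries, a positive one and a negative one, so $m\ge4$. Conversely, the following
$4$-walk is realised over every $\D$:
\[
\begin{array}{c|ccccccc}
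j&0&1&2&3&4&5&6\\\hline
(\mu_j,\lambda_j)&(0,0)&(0,0)&(-1,1)&(0,0)&(-1,1)&(-1,1)&\\
n_j&0&1&2&1&2&1&0
\end{array}
\]
Such a gap has no counterpart for two polynomials.

\subsection{The case of two polynomials}

Keep the notation of Lemma \ref{agree}, with $(a_0,b_0)\ne0$ and $(a_d,b_d)\ne0$, and
put $S_0=B$. Suppose that $S_j(0)\ne0$ and $\deg S_j=d-j$, and that $S_{j+1}\neq0$ has
valuation $\alpha$ and degree $d-j-\beta$. The symmetric remainder
$R=\srem(S_j,S_{j+1})$ of \cite{BSP} is determined by
\[
S_j\equiv X^\beta R\pmod{S_{j+1}/X^\alpha},\qquad\deg R<d-j-\alpha-\beta .
\]

\begin{corollary}[{cf.\ \cite[Theorem 3]{BSP}}]\label{two}
Put $\Delta=S_j(0)$ if $j>0$, and $\Delta=1$ if $j=0$. Let $1\le t\le\alpha+\beta$ and
$e=\min(t-1,\alpha)$. If $\alpha>0$, $\beta>1$ and $1<t<\alpha+\beta$, then
$S_{j+t}=0$. In all the other cases
\[
S_{j+t}=(-1)^{e(t-1-e)}
\left(\frac{S_j(0)\lc(S_{j+1})}{\Delta\lc(S_j)}\right)^{e}
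\left(\frac{\tc(S_{j+1})}\Delta\right)^{t-1-e}\frac{S_{j+1}}{X^e}.
\]
Moreover, if $j+\alpha+\beta<d$, then
\[
\Delta\lc(S_j)\,S_{j+\alpha+\beta+1}
=-\lc(S_{j+1})\,S_{j+\alpha+\beta}(0)\,\srem(S_j,S_{j+1}).
\]
\end{corollary}

\begin{proof}
By Lemma \ref{dict}, every state of a run from $\nu=0$ has $\Gamma=(R_1,R_2)$ and
$\Lambda=(R_2^*,-R_1^*)$, where the polynomial $R_i$ is reversed in the formal degree
$d-k-s_i$.

If $j>0$, Theorem \ref{main} shows that $s=\e_p$ at $(j-1,j)$, with $R_p$ proportional
to $S_j$. The next row step has pivot $p$. So for every $j\ge0$ we reach $(j,j)$ with
$s=0$, with $\pi=\Delta$, and with one $R_i$ proportional to $S_j$. When $s=0$ the moves
generate $\mathrm{SL}_2(\K)$. We may therefore assume that $R_2=S_j/\lc(S_j)$ and
$\deg R_1<d-j$. A column step would then have pivot $1$ and factor $1$, so
$R_1=S_{j+1}/\Delta$.

Put $f=\min(t,\beta)$, $\tau=\tc(R_1)$ and $\kappa=\lc(R_1)$. We go from $(j,j)$ to
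$(j+t-1,j+t)$ in four stages:
\[
\begin{array}{l|c|l}
\text{steps}&\text{pivot}&\text{factor of each step}\\\hline
e\text{ row steps}&2&S_j(0)/\lc(S_j)\\
f\text{ column steps}&1&(-1)^e\\
t-1-e\text{ row steps}&1&\tau\\
t-f\text{ column steps}&2&-\kappa
\end{array}
\]
In the first two stages the relevant end coefficient of $R_1$ is zero, so no move is
needed; $R_1$ is divided by $X^e$ and $R_2$ is unchanged. The third stage is present
only if $e=\alpha$, and the fourth only if $f=\beta$, so their pivot coefficients are
non-zero. The final defects are
\[
s_1=f-(t-1-e)=\min(t,\ \beta,\ \alpha+1,\ \alpha+\beta+1-t)\ge1,\qquad s_2=1-s_1 .
\]
Hence $s_1>s_2$ throughout the last two stages, which justifies their pivots. These
stages change only $R_2$. By Theorem \ref{main}(3), $S_{j+t}=0$ unless $s_1=1$. If
$s_1=1$, then $t-f=e$, and multiplying the factors gives the first formula.

For $t=\alpha+\beta$, continue with a row step of pivot $1$. Then $s=0$ and
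$\pi=S_{j+t}(0)$. A column step of pivot $2$ now gives
$S_{j+t+1}=-\kappa S_{j+t}(0)R_2$. Since $(j,j)$, the polynomial $R_2$ has been changed
by multiples of $S_{j+1}/X^\alpha$ and divided $\beta$ times by $X$, and its formal
degree is now $d-j-t-1$. So it equals $\srem(S_j,S_{j+1})/\lc(S_j)$.
\end{proof}

\noindent\textbf{Remark.} The corollary agrees with parts (2) and (3) of
\cite[Theorem 3]{BSP}, and it corrects the constants printed in part (1) of the arXiv
version. For $\alpha=0$, the factor $S_j(0)$ needs the exponent $t-1$, as in the proof
given there. For $\beta=1$ there is no sign $(-1)^t$: with $A=1+X^3+X^4$ and $B=1+X^4$,
the matrix $C$ is given by $X^3-Y-XY^2-X^2Y^3$, and $S_1=X^3$, $S_2=X^2$, $S_3=X$.

\section{Computation of the Subresultants}

A general run takes place in $\K$. We now choose the moves so that a single minor serves
as a common denominator. The setting is again that of Section 2.2.

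\subsection{Transition matrices}

Start with $\Theta=\Theta^*=I_m$. Apply to the columns of $\Theta$ the operations made
on $G$, and to those of $\Theta^*$ the operations made on $H$, with the variable $z$ in
place of $P$ and $Q$. We expand the entries in $\K((1/z))$. Each move and each shift
preserves the relations
\begin{equation}\label{deg}
\Theta^t\Theta^*=I_m,\qquad\deg\Theta_{ij}\le\nu_i-s_j,\qquad
\deg\Theta^*_{ij}\le s_j-\nu_i .
\end{equation}
Put $\theta=\nu-s$, so that $|\theta|=k-l$. We call the state \emph{normalised} if
$\diag(z^{-\theta_i})\,\Theta=I_m+O(1/z)$. By \eqref{deg} this is equivalent to
$\diag(z^{\theta_i})\,\Theta^*=I_m+O(1/z)$. The initial state is normalised.

Given a normalised state and a row pivot $p$, let $c_i$ be the coefficient of
$z^{\theta_i-1}$ in $\Theta_{ip}$, for $i\ne p$. A \emph{normalised row step} is the row
step with the constant multipliers $g_i/g_p$, followed by
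\[
G_p\leftarrow G_p-c_iG_i,\qquad H_i\leftarrow H_i+c_iH_p\qquad(i\ne p).
\]
These are moves: by \eqref{deg}, $c_i\ne0$ implies that $s_i$ is at least the new defect
$s_p-1$. The new columns of $\Theta$ are
\[
\Theta'_i=\Theta_i-\frac{g_i}{g_p}\Theta_p\quad(i\neq p),\qquad
\Theta'_p=(z-x_k)\Theta_p-\sum_{i\ne p}c_i\Theta'_i .
\]
Since $\theta'=\theta+\e_p$, the new state is again normalised. Normalised column steps
are defined by the symmetry
\begin{equation}\label{sym}
(P,G,\Theta,k,\nu,s,T)\ \longleftrightarrow\ (Q,H,\Theta^*,l,-\nu,-s,-T^t).
\end{equation}

\begin{theorem}\label{exact}
Let a run of normalised steps end at $(k,l)$, and let $\delta$ be the product of its
pivot coefficients $g_p$ and $h_p$, so that $\delta=\pm\pi\neq0$. Then
\[
\delta=\pm\Delta^\theta_{k,l},\qquad
\delta G_j=\pm S^{\theta+\e_j}_{k,l}\quad(1\le j\le m),
\]
and all the coefficients of $\mathbf G=\delta G$, $\mathbf H=\delta H$, $\delta\Theta$
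and $\delta\Theta^*$ lie in $\D$. With $\mathbf g_i=\delta g_i$ and
$\mathbf c_i=\delta c_i$, a normalised row step is given by $\delta'=\mathbf g_p$ and,
for $i\ne p$,
\begin{equation}\label{rec}
\begin{aligned}
\delta\,\mathbf G'_i&=\mathbf g_p\mathbf G_i-\mathbf g_i\mathbf G_p,&\qquad
\delta\,\mathbf G'_p&=\mathbf g_p(P-x_k)\mathbf G_p-\sum_{j\ne p}\mathbf c_j\mathbf G'_j,\\
\delta\,(Q-x_k)\mathbf H'_p&=\sum_j\mathbf g_j\mathbf H_j,&
\delta\,\mathbf H'_i&=\mathbf g_p\mathbf H_i+\mathbf c_i\mathbf H'_p .
\end{aligned}
\end{equation}
Column steps follow by \eqref{sym}. All these divisions are exact in $\D$.
\end{theorem}

\begin{proof}
The formulae \eqref{rec} restate the definition of the step, so we only have to prove
the first assertions.

\textbf{Preliminary work.} Let $W=\K^n\oplus\K[z]^m$. For $w=(u,f)\in W$, put
\[
z\cdot w=\bigl(Q^tu,\ zf+(H^0)^tu\bigr),
\]
\[
\psi(w)=Tu+\sum_if_i(P)G^0_i,\qquad v(w)=f+\sum_{e\ge0}z^{-e-1}(Q^eH^0)^tu .
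\]
Then $v(z\cdot w)=z\,v(w)$, and the displacement equation gives
$\psi(z\cdot w)=P\psi(w)$. Let $W_{k,l}$ be the $\K[z]$-submodule defined by $u_r=0$ for
$r\ge l$ and $\psi(w)_r=0$ for $r<k$. Writing out the coefficients shows that
\begin{equation}\label{ker}
\{w\in W_{k,l}:\ \deg v_i(w)<\theta_i\text{ for all }i\}=\ker M,
\qquad M=M^\theta_{k,l}.
\end{equation}
The symmetry \eqref{sym} defines $W^*$, $\psi^*$, $v^*$ and $W^*_{l,k}$. The matrix which
plays the role of $M$ there is $M^t$, up to the signs of some rows and columns. For
$w^*=(u^*,f^*)\in W^*$, the terms in $T$ cancel on the right of the identity
\begin{equation}\label{pair}
\text{coefficient of $z^{-1}$ in }v(w)^t\,v^*(w^*)
=(u^*)^t\psi(w)+u^t\psi^*(w^*),
\end{equation}
which then follows from the definitions of $v$ and $v^*$.

We prove the following statement by induction along the run.
\begin{quote}
$(*)$ We have $\det M=\pm\delta$, and there are $w_j\in W_{k,l}$ and
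$w^*_j\in W^*_{l,k}$ such that $v(w_j)=\Theta_j$, $\psi(w_j)=G_j$,
$v^*(w^*_j)=\Theta^*_j$ and $\psi^*(w^*_j)=H_j$.
\end{quote}
At $(0,0)$ the matrix $M$ is empty, and we take $w_j=w_j^*=(0,\e_j)$.

\medskip
\textbf{Consequences of $(*)$.} Suppose first that $\theta_j\ge0$. Then
$M^{\theta+\e_j}_{k,l}$ is $M$ with the extra border column $P^{\theta_j}G^0_j$. By
normalisation, $w_j$ is a kernel vector of this matrix, with coefficient $1$ on the
extra column. Using $w_j$ as a column operation, we see that appending row $r$ gives the
determinant $\pm\det M\cdot\psi(w_j)_r$.

Suppose next that $\theta_j<0$. Then $M^{\theta+\e_j}_{k,l}$ is $M$ without the border
row $Q^{-\theta_j-1}H^0_j$. By normalisation, $w_j$ is the corresponding column of
$M^{-1}$. Putting row $r$ in place of that border row gives the determinant
$\det M\cdot\psi(w_j)_r$.

In both cases $S^{\theta+\e_j}_{k,l}=\pm\delta G_j$, and \textsc{Cramer}'s rule shows
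that $\delta w_j$ has its coefficients in $\D$. Hence so has $\delta\Theta_j$. By
symmetry the same holds for $\delta w_j^*$, and thus for $\delta H_j$ and
$\delta\Theta_j^*$.

\medskip
\textbf{Induction.} By symmetry it suffices to treat a row step. Coordinate $k$ of the
identity just proved, for $j=p$, gives $\det M^{\theta+\e_p}_{k+1,l}=\pm\delta g_p$. The
new $w_j$ are the same $\K[z]$-combinations of the old ones as for the columns of
$\Theta$. They lie in $W_{k+1,l}$ because row $k$ of $G'$ is zero.

On the dual side we must divide by $z-x_k$. As $M$ is invertible, there is
$w^*=(u^*,f^*)\in W^*_{l,k+1}$ with $u^*_k=1$ and $\deg v_i^*(w^*)<-\theta_i$ for all
$i$. Apply \eqref{pair} to $w_j$ and $w^*$. The left side is the coefficient of
$z^{-\theta_j-1}$ in $v^*_j(w^*)$, and the right side is $g_j$. Consequently the element
\[
(z-x_k)\cdot w^*-\sum_jg_jw^*_j,
\]
which lies in $W^*_{l,k}$, has $\deg v^*_i<-\theta_i$ for all $i$. By the dual form of
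\eqref{ker}, it is zero. We can therefore take $w^*/g_p$ as the new $w_p^*$, and
$w_i^*+c_iw^*/g_p$ as the new $w_i^*$ for $i\ne p$.
\end{proof}

\subsection{A fraction-free algorithm}

\begin{proposition}\label{cost}
Suppose that a product by $P$ or $Q$ costs $\mathcal O(n)$ operations in $\D$, and that
so does solving a system with matrix $P-y_l$ or $Q-x_k$ whose solution lies in $\D^n$.
Then the normalised states along any path, multiplied by $\delta$, are computed with
$\mathcal O(m^2n^2)$ ring operations, zero tests and exact divisions. In the series case
this yields $S_j\bmod X^{n-j+1}$ and $\rank C_j$ for all $j\le n$.
\end{proposition}

\begin{proof}
We store $s$, $\delta$, the sign relating $\pi$ to $\delta$, the matrices $\mathbf G$ and
$\mathbf H$, and the two matrices $\delta\diag(z^{-\theta_i})\Theta$ and
$\delta\diag(z^{\theta_i})\Theta^*$ of power series in $1/z$. A step reads only the
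coefficients of $1/z$ in the last two. It updates them by \eqref{rec}, with $z$ in place
of $P$ and $Q$, and loses at most one term of precision. There are at most $2n$ steps,
so $2n+1$ terms suffice. Each step consists of $\mathcal O(m)$ column operations, each of
cost $\mathcal O(mn)$.

In the series case the operators involved are the multiplications by $X/(1-X)$, $1-X$,
$Y/(Y-1)$ and $Y-1$, which have linear cost. We follow the staircase and apply Theorem
\ref{main}.
\end{proof}

The cost does not depend on the lengths of the gaps. For fixed $m$ it is proportional to
the number of coefficients returned.

\section{Application to block \textsc{Toeplitz} matrices}

\subsection{Minors and ranks}

Let $\mathcal T\in\D^{n\times n}$ be block \textsc{Toeplitz} with blocks of order $b$,
and let $Z$ be the matrix which shifts coordinates down by $b$ places. The matrix
$\mathcal T-Z\mathcal TZ^t$ vanishes outside its first $b$ rows and columns. It can thus
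be written $G^0(H^0)^t$ with $m=2b$, where $G^0$ and $H^0$ both have the first $b$ unit
vectors among their columns. Put
\[
P=Z(I-Z)^{-1},\qquad Q=(Z-I)^{-1},\qquad T=(I-Z)\,\mathcal T\,(I-Z)^t .
\]
Then $PT-TQ^t=G^0(H^0)^t$, condition (R) holds, and Proposition \ref{cost} applies. The
blocks $T_j$ and $\mathcal T_j$ are congruent by a unitriangular matrix. So the staircase
gives the determinants and the ranks of all the $\mathcal T_j$, whether or not $b$
divides $j$, in $\mathcal O(b^2n^2)$ fraction-free operations. It also gives the
subresultants $(I-Z)^{-1}S^0_{j-1,j}$ of $\mathcal T$.

\subsection{Signature of a Hermitian matrix}

In \cite{BSP} the signature of a scalar \textsc{Toeplitz} matrix is read from the signs
of its leading minors. For a general Hermitian matrix these signs are not enough when
several consecutive minors vanish. The states supply what is missing.

\begin{proposition}
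In the setting of Section 2.2, let $\D\subset\mathbb C$ and let $T$ be Hermitian. Follow
the staircase from $\nu=0$. Let $(G,H,s)$ be the state at $(j,j)$, and let $(g_i)$ and
$(h_i)$ be row $j$ of $G$ and of $H$. Then $\rank T_j=j-\sum s_i^+$. If
$\rank T_{j+1}=\rank T_j+1$, the number
\[
\gamma_j=\frac{\sum_ig_ih_i}{x_j-y_j}
\]
is real and non-zero, and the signature of $T_{j+1}$ is that of $T_j$ plus the sign of
$\gamma_j$. Otherwise the two signatures are equal.
\end{proposition}

\begin{proof}
The rank is given by Theorem \ref{main}(2). By interlacing, the numbers of positive and
of negative eigenvalues each grow by $0$ or $1$ from $T_j$ to $T_{j+1}$. This settles the
cases where the rank grows by $0$ or by $2$.

If the rank grows by $1$, the new column, without its last entry, lies in the range of
$T_j$. Then $T_{j+1}$ is congruent to $T_j\oplus(\gamma)$ for a real $\gamma\ne0$, and
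subtracting $\gamma$ from the corner entry of $T_{j+1}$ lowers its rank to that of $T_j$.
The matrices $L$ and $U$ of Theorem \ref{main}(1), taken at $(j,j)$, turn this modified
matrix into
\[
I_\rho\oplus\begin{pmatrix}0&*\\ *&T(G,H)_{jj}-\gamma\end{pmatrix},
\qquad\rho=\rank T_j .
\]
The second summand must vanish. Hence $\gamma=T(G,H)_{jj}$, and this entry equals
$\gamma_j$ by the displacement equation.
\end{proof}

The rule covers Hermitian block \textsc{Toeplitz} matrices, by Section 5.1. It also
covers the \textsc{Pick} matrices with entries $(w_k-\bar w_l)/(x_k-\bar x_l)$, for
distinct $x_k$ in the upper half-plane: take $P=\diag(x_k)$ and $Q=\bar P$.

\section{Conclusion}

The three kinds of gaps found for two polynomials are instances of a walk on $m$
integers. Under the assumptions of Section 2.2, this walk, its pivots and its remainders
give every subresultant, and the recurrences remain exact through all the singular
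positions.

The classification of the walks has been proved only for the scalar shift and along the
diagonal. It would be interesting to find the corresponding inequalities for block
shifts. The algorithm given here is quadratic in $n$, and we have not studied its bit
complexity.

\end{document}
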